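\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amssymb,enumitem,hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}[2]{\mathrm{KL}[#1\Vert #2]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Global Gaussian Mixture Black-Box Inference]{Localized Exponential Integration for Global Gaussian Mixture Black-Box Inference in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

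\begin{abstract}
Gaussian mixtures with full covariances can represent multimodal, curved and multiscale posteriors, but the convergence theory for fitting them from evaluations of an unnormalized density is local or assumes special structure. We give a global guarantee for arbitrary targets. Call a Gaussian reachable at barrier $R$ if it is joined to the initialization by a path of Gaussians whose Kullback--Leibler divergence from the target stays at most $R$. We construct a derivative-free algorithm that returns a Gaussian mixture together with an accept--reject rule. The divergence of the resulting distribution exceeds that of the best mixture of $K$ reachable Gaussians by at most $\epsilon$. In dimension $d$ the algorithm uses $d^2(Ke^R/\epsilon)^{\bigO(1)}$ evaluations and $d^4(Ke^R/\epsilon)^{\bigO(1)}$ operations. Afterwards, each sample costs a number of evaluations independent of $d$. No convexity, smoothness, separation or conditioning is assumed. We show that exponential dependence on $R$ is necessary, and so is a final step that consults the target. The main ingredient is an exponential integrator that recovers a covariance from noisy observations of a few points at many scales. In particular, every overlapping Gaussian mixture with arbitrary covariances, and every bounded perturbation of one, can be sampled in polynomial time from a rough fit to a single component.
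\end{abstract}

\maketitle

\section{Introduction}

Many Bayesian inverse problems supply the posterior only through a simulator. One can evaluate a potential $\Phi:\R^d\to\R$, but not its derivatives, and one wants to sample from
\[
\pi(\theta)=Z^{-1}e^{-\Phi(\theta)},\qquad Z=\int e^{-\Phi}\,\dd\theta<\infty .
\]
Gaussian mixture black-box variational inference (BBVI) addresses this task by solving
\begin{equation}\label{eq:VI}
\min_{\rho}\ \KL{\rho}{\pi},\qquad \rho=\sum_{k=1}^K w_k\,\N(m_k,C_k).
\end{equation}
Since every component has its own covariance, the mixture can follow a geometry that changes from one region to another.

Che, Chen, Huang, Mao and Wang \cite{che} gave a stable and affine invariant method for \eqref{eq:VI}. It updates a covariance $C=LL^T$ by the exponential integrator $C\leftarrow Le^{-\Delta t E}L^T$, where $E$ is estimated from values of $\Phi$. They prove convergence for Gaussian targets. They also treat well-separated mixtures, under a decoupling approximation and with each component already matched to its mode. Their experiments go well beyond these cases, and they ask for optimization guarantees that explain what mixtures can and cannot do.

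We study the global form of this question. \emph{If a good Gaussian mixture approximation exists, and its components are connected to the initialization, can a black-box algorithm do as well in polynomial time?} Some form of connection is needed, since a narrow isolated mode cannot be found. We show that nothing else is needed, provided that samples from the fitted mixture may pass through an acceptance step.

\subsection{Contributions}
\begin{enumerate}
\item We introduce a localized exponential integrator. In polynomial time it produces Gaussians that dominate, up to a polynomial factor, every part of a density that has noticeable overlap with some Gaussian (Theorem~\ref{thm:envelope}).
\item We use it to compete with every mixture of $K$ Gaussians that are reachable at barrier $R$, for every measurable potential. The cost is polynomial in $d$, $K$, $e^R$ and $1/\epsilon$ (Theorem~\ref{thm:main}).
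\item We prove that $e^{\Omega(R)}$ evaluations are necessary. We also prove that no method returning a fixed density can have such a guarantee (Theorem~\ref{thm:lower}).
\item We deduce polynomial bounds for overlapping mixtures with arbitrary covariances, for annealed mixtures with an unknown common covariance, and for Neal's funnel (Corollary~\ref{cor:models}).
\end{enumerate}

\subsection{Preliminaries and literature review}

\subsubsection{Gaussian and Gaussian mixture variational inference}
For one Gaussian and a smooth, strongly log-concave target, global rates are known \cite{lambert,domke}, including affine invariant ones \cite{lai}. For mixtures with fixed covariances and weights, Huix et al.\ \cite{huix} prove descent and approximation estimates. Mode collapse and its prevention by annealing are studied in \cite{soletskyi,fogliani} for two isotropic modes. Fitting mixtures as importance proposals is the subject of \cite{cappe}, and adding an acceptance step to a variational family is proposed in \cite{grover}. We use both ideas.

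\subsubsection{Sampling and learning Gaussian mixtures}
The closest polynomial-time result is due to Ge, Lee and Risteski \cite{glr}. They sample bounded perturbations of mixtures of translates of one strongly log-concave density, at a cost polynomial in the separation and the conditioning. They also show that unequal variances can force exponential cost in that setting. See \cite{son} for recent work on annealed importance sampling. For overlapping components, Markov chain decomposition \cite{madras} gives a spectral gap, but a fixed local proposal then pays for the ratio between the widest and the narrowest scales. This ratio can be exponential in $K$. To our knowledge, no polynomial bound was known for overlapping components with arbitrary covariances. Evaluations of the density matter here: learning such mixtures from samples alone costs $d^{\Omega(K)}$ in the statistical query model \cite{dks}.

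\subsubsection{Tools}
Theorem~\ref{thm:envelope} is in the spirit of the Goldreich--Levin theorem \cite{gl}. In Gaussian space, Diakonikolas et al.\ \cite{dkktz} use queries to estimate gradients of a smoothed function and so find a hidden linear subspace. Our hidden object is a full covariance matrix. Conditioning on successive noisy observations is Eldan's stochastic localization \cite{eldan,elalaoui}. Our error estimate rests on Verd\'u's identity for mismatched estimation \cite{verdu}, and our Lyapunov function is the S-divergence \cite{sra}. The covariance update is that of \cite{che}, which also appears in \cite{glasmachers}. The recombination step resembles ensemble moves \cite{terbraak,goodman}, and we analyze it by hypercontractivity \cite{nelson}.

\subsection{Organization}
Section~\ref{sec:method} describes the algorithm and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:implementation} explains how each step is carried out and counts the cost. Section~\ref{sec:models} treats model problems, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

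Gaussians are nondegenerate, and measures are identified with their densities. The constants $c,c',c_0,c_1,\dots$ and those implied by $\lesssim$ and $\bigO(\cdot)$ are absolute.

\section{Global Gaussian mixture BBVI}\label{sec:method}

\subsection{Reachable components and the acceptance step}
The input consists of a finite set $\cP_0$ of initial Gaussians and an annealing sequence of measurable potentials $\Phi_1,\dots,\Phi_{N_\alpha}=\Phi$, with probability densities $\pi_j\propto e^{-\Phi_j}$. The choice $N_\alpha=1$ means no annealing.

Fix $R\ge1$ and put $\G^0=\cP_0$. Let $\G^j$ be the union of those path components of
\[
\{q\text{ Gaussian}:\ \KL{q}{\pi_j}\le R\}
\]
that meet $\G^{j-1}$. The Gaussians in $\G_R=\G^{N_\alpha}$ are \emph{reachable at barrier $R$}. The paths may have any length, and the algorithm does not know them. The benchmark is
\[
\OPT(K,R)=\inf\Bigl\{\KL{\rho_\star}{\pi}:\ \rho_\star=\sum_{k=1}^Kw_kq_k\text{ is a mixture of }q_k\in\G_R\Bigr\}.
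\]

The algorithm returns a Gaussian mixture $\rho$ and a number $\tau>0$. To sample, draw $\theta\sim\rho$ and accept it with probability $\min\{1,e^{-\Phi(\theta)}/(\tau\rho(\theta))\}$. Accepted points have the density
\begin{equation}\label{eq:output}
\widehat\pi=Z_\tau^{-1}\min\{e^{-\Phi},\tau\rho\},\qquad Z_\tau=\int\min\{e^{-\Phi},\tau\rho\}\,\dd\theta,
\end{equation}
and the acceptance probability is $Z_\tau/\tau$.

\subsection{Localized exponential integration}\label{ssec:generator}
We first describe how one component is generated. Let $1\le s\le\ell$, and suppose that
\begin{equation}\label{eq:mu}
\mu\propto h\nu,\qquad 1\le h\le e^\ell,\qquad \nu\text{ is a known mixture of at most $e^\ell$ Gaussians},
\end{equation}
where $h$ is a black box. Put $T=\lceil c_1\ell\rceil$ and $J=d^2T^2$. For a density $\mu'$, let $\mu'[y,N]$ be the density proportional to $\mu'(\theta)\,\N(y;\theta,N)$.

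\textbf{Probe.} The input is a density $\mu'$, a point $y$ and an invertible matrix $A$. Draw $t$ uniformly from $[2,3]$. Independently for $i=1,\dots,J$, draw
\[
z_i\sim\N(0,I),\qquad y_i=y+\sqrt{t-1}\,Az_i,\qquad \theta_i\sim\mu'[y_i,tAA^T].
\]
Let $\varsigma$ be the mean absolute value of a standard normal variable. Return $t$ and
\begin{equation}\label{eq:probe}
\widehat M=\operatorname{Proj}\Bigl(\frac{1}{J\varsigma\sqrt{t-1}}\sum_{i=1}^JA^{-1}(y_i-\theta_i)\sgn(z_i)^T\Bigr).
\end{equation}
Here $\sgn$ acts on each coordinate, and $\operatorname{Proj}$ is the Frobenius projection onto the symmetric matrices with spectrum in $[0,1]$. The matrix $\widehat M$ estimates an averaged Hessian of the potential of $\mu'$ after Gaussian smoothing.

\textbf{Sweep.} The input is a covariance $C$. Draw one point $\theta\sim\mu$ and set $\mu'=\mu$. Choose one of the index sets $\{0\}$, $\{1,\dots,T\}$ and $\{-T,\dots,-1\}$ uniformly. For each $j$ in this set, in increasing order, do the following. Factor $C=LL^T$, put $A=1000^{-j/2}L$, draw $y\sim\N(\theta,AA^T)$, and run the probe on $(\mu',y,A)$. Then update
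\begin{equation}\label{eq:update}
\mu'\leftarrow\mu'[y,AA^T],\qquad C\leftarrow Le^{-E/4}L^T,\qquad
E=\begin{cases}
\widehat M-\frac{t}{1+t}I,&j=0,\\
\mathbf 1_{[0.9,1]}(\widehat M),&j>0,\\
-\mathbf 1_{[0,0.1]}(\widehat M),&j<0.
\end{cases}
\end{equation}
The last two expressions are spectral projectors. The three kinds of sweep correct moderate errors in $C$, directions in which $C$ is much too wide, and directions in which it is much too narrow, respectively.

\textbf{Component generator.}
\begin{enumerate}
\item Draw $\theta\sim\mu$. Choose a component of $\nu$ with probability proportional to its weighted density at $\theta$, and let $C$ be its covariance.
\item Apply $\lceil c_2\log(2\ell/s)\rceil$ successive sweeps to $C$.
\item Draw $\theta\sim\mu$, $t$ uniformly from $[2,3]$, and $y\sim\N(\theta,tC)$. Let $\bar\theta$ be the average of $J$ independent draws from $\mu[y,tC]$. Return
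\begin{equation}\label{eq:mean}
p=\N(m,C),\qquad m=y+\frac{1+t}{t}(\bar\theta-y).
\end{equation}
\end{enumerate}

\subsection{Recombination and annealing}\label{ssec:outer}
Given $K\ge1$ and $\epsilon,\delta\in(0,1/2]$, set
\begin{equation}\label{eq:parameters}
\Lambda=\frac{e^RKN_\alpha|\cP_0|}{\epsilon\delta},\quad r=c_0\log\Lambda,\quad s=3r,\quad \ell=c_4r,\quad b=c_3s\log\frac{2\ell}{s}.
\end{equation}
The constants $c_1,c_2,c_3$ come from Theorem~\ref{thm:envelope}. Since $b/r$ grows only logarithmically with $c_4$, we can fix $c_4$ so that $\ell\ge9b+26r$. The constant $c_0$ is sufficiently large.

The algorithm maintains a list $\cP$ of Gaussians, initially $\cP_0$. Let $\rho$ be the uniform mixture of the current list. Its \emph{recombination} $\nu$ is the law of
\begin{equation}\label{eq:recombination}
\tfrac23X_1+\tfrac23X_2-\tfrac13X_3,\qquad X_1,X_2,X_3\sim\rho\ \text{ independent}.
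\end{equation}
This is an explicit mixture of $|\cP|^3$ Gaussians. The coefficients and their squares both sum to one, so recombination fixes every Gaussian.

For $j=1,\dots,N_\alpha$, perform these two steps.
\begin{enumerate}
\item Let $\widehat Z$ be the average of $e^{-\Phi_j}/\nu$ over $\lceil e^{\ell+3r}\rceil$ independent draws from $\nu$.
\item Repeat $\lceil e^{2r}\rceil$ times: form the current $\nu$, put
\[
h=\min\bigl\{1+e^{-\Phi_j}/(\widehat Z\nu),\ e^\ell\bigr\},
\]
run the component generator $\lceil e^{2b}\rceil$ times independently for $\mu\propto h\nu$, and append the results to $\cP$.
\end{enumerate}
Finally, return $\rho$ and $\tau=e^{b+4r}|\cP|\widehat Z$.

\section{Theoretical results}\label{sec:theory}

\subsection{Convergence study}
The first theorem says that the part of $\mu$ which the generated components fail to dominate has almost no overlap with any Gaussian. Its proof is in Appendix~\ref{app:envelope}.

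\begin{theorem}\label{thm:envelope}
There are absolute constants $c_1,c_2,c_3$ such that the following holds. Let $1\le s\le\ell$, let $\mu$ satisfy \eqref{eq:mu}, and put $b=c_3s\log(2\ell/s)$. Let $p_1,\dots,p_n$, with $n=\lceil e^{2b}\rceil$, be independent outputs of the component generator. With probability at least $1-e^{-s}$, the set $F=\{\mu>e^b\max_ip_i\}$ satisfies
\[
\sup_{q\ \mathrm{Gaussian}}\ \int_F\sqrt{q\mu}\,\dd\theta\le2e^{-s}.
\]
\end{theorem}

\begin{remark}
The input mixture dominates $\mu$ up to the factor $e^\ell$, while $b$ depends only logarithmically on $\ell$. The generator therefore repairs the loss caused by recombination. This is why the two steps can alternate many times without a growing error.
\end{remark}

The next theorem is our main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let the potentials be arbitrary, let $\G_R$ be nonempty, and let $\Lambda$ be as in \eqref{eq:parameters}. In expectation, the algorithm uses at most $d^2\Lambda^{\bigO(1)}$ evaluations of the potentials and $d^4\Lambda^{\bigO(1)}$ operations. The mixture $\rho$ has $\Lambda^{\bigO(1)}$ components. With probability at least $1-\delta$, the following statements hold for $U=\{e^{-\Phi}\le\tau\rho\}$.
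\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $Z\ge Z_\tau\ge Z\pi(U)\ge Ze^{-\OPT(K,R)-\epsilon}$. Consequently $\widehat\pi\le e^{\OPT(K,R)+\epsilon}\pi$ pointwise, and
\[
\max\bigl\{\KL{\widehat\pi}{\pi},\ \TV(\widehat\pi,\pi)\bigr\}\le\OPT(K,R)+\epsilon .
\]
\item The acceptance probability $Z_\tau/\tau$ is at least $\Lambda^{-\bigO(1)}$.
\item Every $q\in\G_R$ with $q\le e^R\pi$ satisfies $q(U^c)\le\epsilon e^{-R}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypotheses and bounds are invariant under affine changes of $\theta$. Without annealing, neither the number of components nor the bound on the acceptance probability depends on $d$. By (i) and (ii), the empirical acceptance rate also estimates $\log Z$ to within $\OPT(K,R)+2\epsilon$ at polynomial cost.
\end{remark}

\begin{remark}
The components that matter in a good mixture automatically have small divergence from $\pi$. For any mixture $\sum_iu_i\rho_i$, the bound $\sum_ku_k\rho_k\ge u_i\rho_i$ and Jensen's inequality give
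\[
\KL{\textstyle\sum_iu_i\rho_i}{\pi}\ge\sum_iu_i\bigl(\KL{\rho_i}{\pi}+\log u_i\bigr)\ge-\log\sum_ie^{-\KL{\rho_i}{\pi}}.
\]
Hence deleting the components of a $K$-mixture $\rho_\star$ whose divergence exceeds $R$ lowers $e^{-\KL{\rho_\star}{\pi}}$ by at most $Ke^{-R}$. Once $R\ge\KL{\rho_\star}{\pi}+\log(2K/\epsilon)$, this changes the divergence by at most $\epsilon$, and only the connection to $\cP_0$ is a restriction.
\end{remark}

\subsection{Lower bounds}
Two features of Theorem~\ref{thm:main} cannot be removed. Here $N_\alpha=1$, and algorithms may be adaptive and randomized. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $d=1$ and $\cP_0=\{\N(0,1)\}$. For all large $R$ there is a family of targets with $\OPT(2,R)\le1/100$ such that producing one sample within total variation $1/4$ of the target requires $\Omega(e^R/\sqrt R)$ expected evaluations on some member.
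\item For every $H>0$ there are $d$ and $\cP_0$ with the following property. For every algorithm that makes a bounded number of evaluations and then returns a fixed density $\rho$, some target has $\OPT(1,1)\le1$, while $\KL{\rho}{\pi}>H$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\section{Implementation details}\label{sec:implementation}

\subsection{Conditional sampling}
Every non-Gaussian density sampled in Section~\ref{ssec:generator} is $\mu$ multiplied by finitely many Gaussian likelihoods. It is therefore proportional to $h\nu'$, where $\nu'$ is an explicit mixture of at most $e^\ell$ Gaussians. We propose from $\nu'$ and accept with probability $e^{-\ell}h$. This gives an exact draw after at most $e^\ell$ proposals on average, because $h\ge1$.

\subsection{Cost}
We count real arithmetic operations, elementary functions and scalar random draws at unit cost, and a symmetric eigendecomposition at cost $\bigO(d^3)$. The list always satisfies
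\begin{equation}\label{eq:size}
|\cP|\le|\cP_0|+N_\alpha\lceil e^{2r}\rceil\lceil e^{2b}\rceil\le e^{2b+4r}.
\end{equation}
Thus $|\cP|^3\le e^\ell$, as \eqref{eq:mu} requires. Since $b,\ell,T\lesssim r$, there are $e^{\bigO(r)}$ probes and mean updates. Each uses $e^{\bigO(r)}$ matrix factorizations and, in expectation, $d^2e^{\bigO(r)}$ proposals. A proposal costs one evaluation and $d^2e^{\bigO(r)}$ operations. This proves the cost bounds in Theorem~\ref{thm:main}.

\section{Model problems}\label{sec:models}
We now apply the theorem to mixtures and to the funnel \cite{neal}. For the funnel, Che et al.\ \cite{che} report unreliable variance estimates in dimension $50$. In parts (a) and (b) below, the target is any density with
\begin{equation}\label{eq:perturbation}
e^{-\alpha}\rho_\star\le\pi\le e^{\alpha}\rho_\star,\qquad \rho_\star=\sum_{k=1}^Kw_kq_k,\qquad w_k\ge w,
\end{equation}
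where the Gaussians $q_k$ are unknown. The proof is in Appendix~\ref{app:models}.

\begin{corollary}\label{cor:models}
In each of the following cases, the algorithm achieves $\TV(\widehat\pi,\pi)\le\epsilon$ with probability at least $1-\delta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \emph{Arbitrary covariances.} Join $q_j$ and $q_k$ if $\int\min\{q_j,q_k\}\ge\omega$, where $0<\omega\le1$. Suppose each connected class contains some $q_k$ with $\KL{p}{q_k}\le\alpha$ for some $p\in\cP_0$. The expected time is $d^4\bigl(e^\alpha|\cP_0|/(w\omega\epsilon\delta)\bigr)^{\bigO(1)}$.
\item \emph{Arbitrary separation.} Let $q_k=\N(m_k,C_\star)$, with $|m_k|^2\le\kappa$ and $\kappa^{-1}I\preceq C_\star\preceq\kappa I$. With annealing from $\cP_0=\{\N(0,\kappa I)\}$, the expected time is polynomial in $d$, $\log\kappa$, $e^\alpha$, $1/w$, $1/\epsilon$ and $1/\delta$.
\item \emph{Neal's funnel.} Let $\theta_1\sim\N(0,9)$ and $(\theta_2,\dots,\theta_d)\mid\theta_1\sim\N(0,e^{\theta_1}I)$. From $\cP_0=\{\N(0,\operatorname{diag}(1/d,1,\dots,1))\}$, the expected time is polynomial in $d$, $1/\epsilon$ and $1/\delta$.
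\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:conclusions}
A good Gaussian mixture that is connected to the initialization is enough to make black-box inference tractable. The worst-case cost is exponential in the barrier, polynomial in the dimension and the number of components, and independent of conditioning.

The result has two limits. The absolute constants in the exponents are very large, so we make no claim of practical efficiency. Also, the $\epsilon$ guarantee concerns a new algorithm whose mixture is larger than $K$ and is followed by rejection. It does not concern the iteration of \cite{che}. Theorem~\ref{thm:lower}(ii) shows that the final sampler must consult the target, but not that it must reject often. Whether acceptance probability $1-\epsilon$ is attainable in polynomial time remains open.

\appendix
\section{Proof of the Convergence Results}

\textbf{Entropy inequalities.} Let $Q,P,P'$ be probability densities. We use the following standard facts:
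\begin{gather}
\E_Qg\le\KL{Q}{P}+\log\E_Pe^g,\label{eq:DV}\\
Q(B)\ge\tfrac12\ \Longrightarrow\ P(B)\ge\tfrac14e^{-2\KL{Q}{P}},\label{eq:change}\\
\E_Q\log_+(P'/P)\le\KL{Q}{P}+1,\label{eq:logplus}\\
Q(F)=1\ \Longrightarrow\ \KL{Q}{P}+\KL{Q}{P'}\ge-2\log\int_F\sqrt{PP'}.\label{eq:overlap}
\end{gather}
The first is the Donsker--Varadhan inequality. The second follows from data processing, which gives $\KL{Q}{P}\ge Q(B)\log(1/P(B))-\log2$. For the third, write $P'/P=(P'/Q)(Q/P)$ and apply $\log_+x\le x/e$ to $P'/Q$ and to $P/Q$. The fourth is Jensen's inequality, with equality for $Q\propto\mathbf 1_F\sqrt{PP'}$.

\textbf{Mismatched estimation.} Write $P_t=P*\N(0,tI)$, and let $a_t^P(y)$ be the mean of $P[y,tI]$. For $P,Q$ with finite second moments and $t_0>0$, the identity of \cite{verdu} states that
\begin{equation}\label{eq:verdu}
\KL{Q_{t_0}}{P_{t_0}}=\frac12\int_{t_0}^\infty\E_{Q_t}\bigl|a_t^Q-a_t^P\bigr|^2\,\frac{\dd t}{t^2}.
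\end{equation}

\textbf{The Lyapunov function.} If $\lambda_i$ are the eigenvalues of $C^{-1}\Sigma$, put
\[
\D(C,\Sigma)=\log\frac{\det\frac12(C+\Sigma)}{\sqrt{\det C\det\Sigma}}=\sum_i\psi(\lambda_i),\qquad \psi(\lambda)=\log\frac{1+\lambda}{2\sqrt\lambda}.
\]
The function $\psi(\lambda)$ is comparable to $\min\{|\log\lambda|^2,|\log\lambda|\}$, and $|\log\lambda|\le2\psi(\lambda)+2$. For Gaussians $p,q$ with covariances $C,\Sigma$, a Gaussian integral gives
\begin{equation}\label{eq:bhatt}
\D(C,\Sigma)\le-2\log\int\sqrt{pq}.
\end{equation}
Let $C=LL^T$, $S=L^{-1}\Sigma L^{-T}$ and $W=(I+S)^{-1}$. Let $B$ be symmetric with $\|B\|_2\le1$. Concavity of $\log\det$ and the bound $e^B\preceq I+B+B^2$ give
\begin{equation}\label{eq:descent}
\D(Le^BL^T,\Sigma)-\D(C,\Sigma)\le\tr\bigl(W(e^B-I)\bigr)-\tfrac12\tr B\le\langle W-\tfrac12I,B\rangle+\|B\|_F^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:envelope}}\label{app:envelope}
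Suppose that some density $Q$ is close in relative entropy to both $\mu$ and a Gaussian $q$. The first lemma shows that, at points drawn from $Q$, the probe responds to $\mu$ almost as it would to $q$.

\begin{lemma}\label{lem:probe}
Let $q=\N(v,\Sigma)$, let $Q$ and $\mu$ have finite second moments, and put
\[
\Delta=\KL{Q_1}{\mu_1}+\KL{Q_1}{q_1},\qquad \Xi=d+\Delta+\log\det(I+\Sigma).
\]
Let $t$ be uniform on $[2,3]$, $y'\sim Q_t$ and $\theta'\sim\mu[y',tI]$. Then
\begin{equation}\label{eq:denoise}
\E|a_t^\mu(y')-a_t^q(y')|^2\le36\Delta,\qquad \E|y'-\theta'|^2\lesssim\Xi .
\end{equation}
If the probe is run on $(\mu,y,I)$ with $y\sim Q_1$, then
\begin{equation}\label{eq:probeerror}
\E\bigl\|\widehat M-t(\Sigma+tI)^{-1}\bigr\|_F^2\lesssim\Delta+\frac dJ\,\Xi .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:verdu}, $\int_2^3\E_{Q_t}|a_t^Q-a_t^P|^2\dd t\le18\KL{Q_1}{P_1}$. Taking $P=\mu$ and $P=q$ proves the first bound in \eqref{eq:denoise}.

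Let $\gamma_t$ be the density of $\N(0,tI)$. The inequality $\KL{\mu[y',tI]}{\mu}\ge0$ reads
\[
\frac1{2t}\E\bigl[|y'-\theta'|^2\bigm|y',t\bigr]\le\log\frac{\gamma_t(0)}{\mu_t(y')}
=\log\frac{q_t(y')}{\mu_t(y')}+\frac12\log\det(I+\Sigma/t)+\frac12|\xi|^2,
\]
where $\xi=(\Sigma+tI)^{-1/2}(y'-v)$. The first term on the right has mean at most $\KL{Q_t}{\mu_t}\le\Delta$. By \eqref{eq:DV} with $P=q_t$ and $g=|\xi|^2/4$, we have $\E|\xi|^2\le4\Delta+2d$. This proves the second bound.

In the probe, each pair $(y_i,\theta_i)$ has the law of $(y',\theta')$. Put $M=t(\Sigma+tI)^{-1}$, so that $y'-a_t^q(y')=M(y'-v)$. Since $\E[z\sgn(z)^T]=\varsigma I$, the matrix inside the projection in \eqref{eq:probe} has conditional mean, given $(y,t)$, equal to
\[
M+\frac1{\varsigma\sqrt{t-1}}\E_z\bigl[(a_t^q-a_t^\mu)(y+\sqrt{t-1}\,z)\sgn(z)^T\bigr].
\]
The coordinates of $\sgn(z)$ are orthonormal in $L^2$. By Bessel's inequality and \eqref{eq:denoise}, the second term has mean squared Frobenius norm $\bigO(\Delta)$. Since $|\sgn(z)|^2=d$, the Monte Carlo variance is $\bigO(d\,\Xi/J)$. The projection fixes $M$ and is a contraction, so \eqref{eq:probeerror} follows.
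\end{proof}

\begin{lemma}\label{lem:sweep}
Let $q=\N(v,\Sigma)$, and let $Q$ have finite second moments, with $\KL{Q}{\mu}+\KL{Q}{q}\le2s$. If $\D(C,\Sigma)\le T$, then with probability at least $e^{-4s}/12$ a sweep started at $C$ returns $C'$ with
\[
\D(C',\Sigma)\le(1-c)\D(C,\Sigma)+c's .
\]
The constants $c\in(0,1)$ and $c'$ do not depend on $c_1$.
\end{lemma}

\begin{proof}
Fix one of the three index sets. A subscript $j$ denotes the value of a quantity during step $j$, before the update. Put $N_j=A_jA_j^T$, and define $S_j,W_j$ as in \eqref{eq:descent}.

\textbf{Step 1. One error budget serves all scales.}
Consider the experiment in which the point $\theta$ of the sweep is drawn from $Q$, while all other operations are unchanged. The sweep uses $\theta$ only through the observations $y_j$. Given the history before step $j$, the law of $\theta$ is therefore
\[
Q^{(j)}\propto Q\prod_{i<j}\N(y_i;\cdot,N_i).
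\]
Define $\mu^{(j)}$ and $q^{(j)}$ in the same way. Then $\mu^{(j)}$ is the density used by the probe, and $q^{(j)}$ is Gaussian with precision $\Sigma^{-1}+\sum_{i<j}N_i^{-1}$. Put
\[
\Delta_j=\sum_{P\in\{\mu,q\}}\KL{Q^{(j)}*\N(0,N_j)}{P^{(j)}*\N(0,N_j)} .
\]
By the chain rule, $\sum_j\E\Delta_j$ is the sum of the divergences of the law of the history from its laws under $\theta\sim\mu$ and $\theta\sim q$. Data processing gives $\sum_j\E\Delta_j\le2s$.

In the coordinates $A_j^{-1}\theta$, the precision of $q^{(j)}$ is $1000^{-j}S_j^{-1}+\Gamma_j$, where $\Gamma_j=\sum_{i<j}A_j^TN_i^{-1}A_j$. With $\phi(x)=x/(1+x)$, the probe thus estimates
\[
M_j=\phi\bigl(t_j1000^{-j}S_j^{-1}+t_j\Gamma_j\bigr).
\]
Each update changes $C$ by a factor between $e^{-1/4}$ and $e^{1/4}$ in the Loewner order. Since $\D(C,\Sigma)\le T$, the covariance of $q^{(j)}$ in these coordinates has norm $e^{\bigO(T)}$. Put $e_j=\|\widehat M_j-M_j\|_F$. Lemma~\ref{lem:probe}, applied conditionally with $J=d^2T^2$, gives $\E e_j^2\lesssim\E\Delta_j+1/T$.

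Hence $\mathcal E=\sum_je_j^2$ has mean $\bigO(s)$, and $\mathcal E\lesssim s$ with probability at least $1/2$. By \eqref{eq:change}, in the actual sweep with $\theta\sim\mu$,
\begin{equation}\label{eq:budget}
\mathcal E\lesssim s\quad\text{with probability at least }e^{-4s}/4 .
\end{equation}
The next two steps are deterministic.

\textbf{Step 2. Moderate eigenvalues.}
Let the index set be $\{0\}$, so that $\Gamma_0=0$. The matrices $G=W_0-\frac12I$ and $H=M_0-\frac t{1+t}I$ commute. Their eigenvalues are
\[
\frac{1-\lambda_i}{2(1+\lambda_i)}\qquad\text{and}\qquad\frac{t(1-\lambda_i)}{(t+\lambda_i)(1+t)},
\]
and the first is a multiple of the second by a factor in $[2/3,2]$. Thus $\langle G,H\rangle\ge\frac23\|H\|_F^2$ and $\|G\|_F\le2\|H\|_F$. By \eqref{eq:descent},
\begin{equation}\label{eq:moderate}
\begin{split}
\D(C',\Sigma)-\D(C,\Sigma)&\le-\tfrac16\|H\|_F^2+\tfrac12\|H\|_Fe_0+\tfrac18\|H\|_F^2+\tfrac18e_0^2\\
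&\le-\tfrac1{192}\|G\|_F^2+4\mathcal E .
\end{split}
\end{equation}

\textbf{Step 3. Extreme eigenvalues.}
Define
\[
\D_\pm(C)=\sum_i\bigl(\pm\log_{1000}\lambda_i(C^{-1}\Sigma)-2\bigr)_+ .
\]
In either long sweep, $N_i^{-1}\preceq(e^{1/4}/1000)N_{i+1}^{-1}$, so $\|t_j\Gamma_j\|_2\le0.01$. Put $M_j^0=\phi(t_j1000^{-j}S_j^{-1})$. Since $\phi(X)=I-(I+X)^{-1}$, the resolvent identity gives
\[
M_j^0\preceq M_j\preceq M_j^0+0.01\,I .
\]
Let $\Pi_j$ be the projector in \eqref{eq:update}, and let $k_j$ be its rank.

Suppose that $j>0$. Then $W_j=\phi(S_j^{-1})\succeq M_j^0$, so $\langle W_j,\Pi_j\rangle\ge0.89k_j-\sqrt{k_j}\,e_j$. By \eqref{eq:descent},
\begin{equation}\label{eq:rank}
\D(C_{j+1},\Sigma)-\D(C_j,\Sigma)\le-\tfrac14\bigl(0.14k_j-\sqrt{k_j}\,e_j\bigr)\le-\tfrac1{60}k_j+e_j^2 .
\end{equation}
Each eigenvalue of $S_j$ that is at most $1000^{-j-1}$ gives an eigenvalue of $M_j^0$, and hence of $M_j$, that is at least $0.95$. The Hoffman--Wielandt inequality yields
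\[
k_j\ge\#\{i:\lambda_i(C_j^{-1}\Sigma)\le1000^{-j-1}\}-400e_j^2 .
\]
During this sweep $C_j$ decreases, so the ordered eigenvalues of $C_j^{-1}\Sigma$ increase. The last inequality therefore remains true with $C'$ in place of $C_j$. All these eigenvalues are at least $1000^{-T}$, and summing over $j$ gives $\D_-(C')\le\sum_jk_j+400\mathcal E$. The same monotonicity gives
\[
\D_-(C)-\D_-(C')\le\log_{1000}\frac{\det C}{\det C'}\le\sum_jk_j .
\]
Thus $\D_-(C)\le2\sum_jk_j+400\mathcal E$, and summing \eqref{eq:rank} proves
\begin{equation}\label{eq:extreme}
\D(C',\Sigma)-\D(C,\Sigma)\le-\tfrac1{120}\D_-(C)+5\mathcal E .
\end{equation}

Suppose now that $j<0$. Then $W_j\preceq M_j^0\preceq M_j$, so $\langle W_j,\Pi_j\rangle\le0.1k_j+\sqrt{k_j}\,e_j$, and \eqref{eq:rank} holds again. Each eigenvalue of $S_j$ that is at least $1000^{|j|+1}$ gives an eigenvalue of $M_j$ that is at most $0.05$. Hence
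\[
k_j\ge\#\{i:\lambda_i(C_j^{-1}\Sigma)\ge1000^{|j|+1}\}-400e_j^2 .
\]
Here $C_j$ increases, so we may again replace $C_j$ by $C'$. The same summation proves \eqref{eq:extreme} with $\D_+$ in place of $\D_-$.

\textbf{Step 4. Contraction.}
Comparing eigenvalue by eigenvalue gives $\D(C,\Sigma)\lesssim\|G\|_F^2+\D_-(C)+\D_+(C)$. With probability $1/3$, the sweep chooses the index set that corresponds to the largest of these three terms. The claim follows from \eqref{eq:budget}, \eqref{eq:moderate} and \eqref{eq:extreme}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Let $p$ be one output of the generator. We first prove the following claim. If $F_0$ is a fixed set and $\int_{F_0}\sqrt{q\mu}\ge e^{-s}$ for some $q=\N(v,\Sigma)$, then
\begin{equation}\label{eq:claim}
\E\,\mu\bigl(F_0\cap\{\mu\le e^bp\}\bigr)>e^{-b}.
\end{equation}
Take $Q\propto\mathbf 1_{F_0}\sqrt{q\mu}$. It has finite second moments, and $\KL{Q}{\mu}+\KL{Q}{q}\le2s$.

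\textbf{Step 1. The initial covariance.}
Suppose that the point $\theta$ in the first step of the generator is drawn from $Q$. Let $k$ be the selected index, let $\nu^k$ be that Gaussian component, and let $Q^k$ be the law of $\theta$ given $k$. The chain rule and the bound $\mu\le e^\ell\nu$ give
\[
\E\,\KL{Q^k}{\nu^k}\le\KL{Q}{\nu}\le\KL{Q}{\mu}+\ell .
\]
The mutual information of $\theta$ and $k$ is at most $\ell$, so $\E\,\KL{Q^k}{q}\le\KL{Q}{q}+\ell$. By \eqref{eq:overlap} and \eqref{eq:bhatt}, $\E\,\D(C,\Sigma)\le4\ell$. Markov's inequality and \eqref{eq:change} show that, in the actual generator, $\D(C,\Sigma)\le8\ell$ with probability at least $e^{-4s}/4$.

\textbf{Step 2. The final covariance.}
Choose $c_1\ge8+c'/c$ and $c_2\ge1/c$. The condition $\D(C,\Sigma)\le T$ then persists along successful applications of Lemma~\ref{lem:sweep}. After all sweeps, $\D(C,\Sigma)\lesssim s$ with probability at least $\exp(-\bigO(s\log(2\ell/s)))$. Condition on such a $C$, and choose coordinates in which $C=I$ and $\Sigma$ is diagonal.

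\textbf{Step 3. The mean.}
Obtain $\Sigma'$ from $\Sigma$ by replacing each eigenvalue larger than $3/2$ by $1$. The function $\sqrt q$ equals $(\det\Sigma/\det\Sigma')^{1/4}$ times an average of translates of $\sqrt{\N(0,\Sigma')}$. This factor is $e^{\bigO(s)}$. Hence some $q'=\N(v',\Sigma')$ satisfies $\int_{F_0}\sqrt{q'\mu}\ge e^{-\bigO(s)}$. Put $Q'\propto\mathbf 1_{F_0}\sqrt{q'\mu}$, so that $\KL{Q'}{\mu}+\KL{Q'}{q'}\lesssim s$. The eigenvalues $\lambda_i$ of $\Sigma'$ satisfy $\lambda_i\le3/2$ and $\sum_i\psi(\lambda_i)\lesssim s$.

Suppose that the point $\theta$ in the last step of the generator is drawn from $Q'$. Let $m'$ be the value of \eqref{eq:mean} with $a_t^{q'}(y)$ in place of $\bar\theta$. By \eqref{eq:denoise}, $\E|m-m'|^2\lesssim s+(d+s)/J\lesssim s$. Moreover,
\[
m'-v'=(\Sigma'-I)(\Sigma'+tI)^{-1}(y-v').
\]
Under $y\sim q'_t$, the quantity $|m'-v'|^2$ is a sum of independent $\chi_1^2$ variables with coefficients $(\lambda_i-1)^2/(\lambda_i+t)$. These coefficients are at most $1/2$, and their sum is $\bigO(s)$. Applying \eqref{eq:DV} with $g=|m'-v'|^2/2$ gives $\E|m'-v'|^2\lesssim s$ under $y\sim Q'_t$. By Markov's inequality and \eqref{eq:change}, the actual generator has $|m-v'|^2\lesssim s$ with probability at least $e^{-\bigO(s)}$.

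For such an $m$, \eqref{eq:DV} with $g=\log(q'/p)$ gives
\begin{align*}
\KL{Q'}{p}&\le2\KL{Q'}{q'}+\log\int\frac{q'^2}{p}\\
&=2\KL{Q'}{q'}+\sum_i\Bigl(\frac{(m_i-v_i')^2}{2-\lambda_i}-\frac12\log\bigl(\lambda_i(2-\lambda_i)\bigr)\Bigr)\lesssim s .
\end{align*}
By \eqref{eq:logplus}, the set $F_0\cap\{\mu\le e^{\bigO(s)}p\}$ has $Q'$-measure at least $1/2$. By \eqref{eq:change}, its $\mu$-measure is at least $e^{-\bigO(s)}$. Multiplying this by the probabilities above proves \eqref{eq:claim} when $c_3$ is large enough.

\textbf{Step 4. Independent repetitions.}
Let $F_0$ be the set of points $\theta$ at which $\PP(\mu(\theta)\le e^bp(\theta))\le e^{-b}$. By Fubini's theorem, \eqref{eq:claim} fails for this set. Hence $\int_{F_0}\sqrt{q\mu}<e^{-s}$ for every Gaussian $q$.

A point outside $F_0$ belongs to $F$ with probability at most $(1-e^{-b})^n\le\exp(-e^b)\le e^{-3s}$. Therefore $\mu(F\setminus F_0)\le e^{-2s}$ with probability at least $1-e^{-s}$. On this event, the Cauchy--Schwarz inequality gives $\int_{F\setminus F_0}\sqrt{q\mu}\le e^{-s}$ for every $q$.
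\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The cost was bounded in Section~\ref{sec:implementation}.

\textbf{Step 1. Recombination extends domination.}
Let $q$ be Gaussian, and suppose that $q\le\beta\rho$ outside a set $B$ with $q(B)=\eta$. We claim that
\begin{equation}\label{eq:extend}
q(q>2\beta^3\nu)\le36\eta^{4/3}.
\end{equation}
Draw $X_1,X_2,X_3$ independently from $q$, and let $Y$ be their combination \eqref{eq:recombination}. Then $Y\sim q$, and for almost every $y$,
\[
\nu(y)\ge\beta^{-3}q(y)\Bigl(1-\sum_{i=1}^3\PP(X_i\in B\mid Y=y)\Bigr).
\]
Nelson's inequality \cite{nelson} states that $\|\E[g(X)\mid Y]\|_2\le\|g(X)\|_{1+a^2}$ for jointly Gaussian standard vectors with cross-covariance $aI$. After standardization, each pair $(X_i,Y)$ has $|a|\le2/3$. Each conditional probability above thus has $L^2(q)$ norm at most $\eta^{2/3}$. Their sum exceeds $1/2$ with probability at most $36\eta^{4/3}$, which proves \eqref{eq:extend}.

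\textbf{Step 2. One round.}
Fix an annealing level, and write $\pi,Z$ for its density and normalizing constant. For the current list, put $\sigma=\sum_{p\in\cP}p$ and
\[
\eta(q)=q(q>e^{b+4r}\sigma),\quad O_q=\{q>e^r\pi\},\quad U_0=\{\pi\le e^{b+3r}\sigma\},\quad V=\{\pi\le e^\ell\nu\}.
\]
The number $\eta(q)$ does not involve the target and cannot increase as the list grows. By \eqref{eq:size}, we may apply \eqref{eq:extend} with $\beta=e^{3b+8r}$. Since $q(\pi>e^rq)\le e^{-r}$ and $2e^r\beta^3\le e^\ell$,
\begin{equation}\label{eq:V}
q(V^c)\le36\eta(q)^{4/3}+e^{-r}.
\end{equation}

Suppose that $e^{-r}\le\widehat Z/Z\le e^r$, and that the conclusion of Theorem~\ref{thm:envelope} holds in this round, with exceptional set $F$. Then $\int h\nu\le e^{2r}$, and $h\nu\ge e^{-r}\pi$ on $V$. Hence $\mu\ge e^{-3r}\pi$ on $V$. Let $U_1\supseteq U_0$ be the set defined like $U_0$ after the round. It contains $V\setminus F$. On $V\setminus O_q$ we have $q\le e^{2r}\sqrt{q\mu}$, so $q((F\cap V)\setminus O_q)\le2e^{-r}$. Therefore every Gaussian $q$ satisfies
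\begin{equation}\label{eq:round}
q(U_1^c\setminus O_q)\le36\eta(q)^{4/3}+3e^{-r}.
\end{equation}

\textbf{Step 3. Propagation along paths.}
Put $\eta_\star=72^{-3}$. We show by induction that $\eta(q)\le\eta_\star$ for all $q\in\G^j$ after level $j$, outside an event of probability $4je^{-r}$. Initially $\eta(q)=0$ on $\G^0$.

At the start of level $j$, some $q\in\G^{j-1}$ has $\KL{q}{\pi}\le R$, because $\G_R$ is nonempty. By \eqref{eq:V} and \eqref{eq:change}, $\pi(V)\ge e^{-2R}/4\ge2e^{-r}$. Under $\nu$, the variable $\mathbf 1_V\pi/\nu$ has mean $\pi(V)$ and second moment at most $e^\ell\pi(V)$. Chebyshev's inequality gives $\PP(\widehat Z<e^{-r}Z)\le e^{-r}$, and Markov's inequality gives $\PP(\widehat Z>e^rZ)\le e^{-r}$. The conclusion of Theorem~\ref{thm:envelope} fails in some round of this level with probability at most $\lceil e^{2r}\rceil e^{-3r}\le2e^{-r}$. Exclude these events.

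The sets $U_0$ increase from round to round, so some round has $\pi(U_1\setminus U_0)\le e^{-2r}$. Fix such a round. Then $q((U_1\setminus U_0)\setminus O_q)\le e^{-r}$. By \eqref{eq:round}, every Gaussian $q$ satisfies
\[
\eta(q)\le q(U_0^c\cup O_q)\le q(O_q)+36\eta(q)^{4/3}+4e^{-r}.
\]
Since $36\eta_\star^{1/3}=1/2$, we obtain
\begin{equation}\label{eq:gap}
\eta(q)\le\eta_\star\quad\Longrightarrow\quad\eta(q)\le q(U_0^c\cup O_q)\le2q(O_q)+8e^{-r}.
\end{equation}
If $\KL{q}{\pi}\le R$, then $q(O_q)\le(R+1)/r$ by \eqref{eq:logplus}. The last bound in \eqref{eq:gap} is then strictly less than $\eta_\star$ when $c_0$ is large.

The analytic function $q-e^{b+4r}\sigma$ has nonzero integral, so its zero set has measure zero. It follows that $\eta(q)$ is continuous in the parameters of $q$. Along a path with $\KL{q}{\pi}\le R$, the condition $\eta(q)\le\eta_\star$ is thus closed, and by \eqref{eq:gap} it is also open. It holds on $\G^{j-1}$, and hence on all of $\G^j$. This completes the induction. The total failure probability is at most $4N_\alpha e^{-r}\le\delta$.

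At the last level, $\widehat Z\ge e^{-r}Z$ implies $U_0\subseteq U$. Consequently
\begin{equation}\label{eq:cover}
q(U^c)\le2q(O_q)+8e^{-r}\le\tfrac12\qquad\text{for all }q\in\G_R .
\end{equation}
If $q\le e^R\pi$, then $O_q$ is empty, which proves (iii). By \eqref{eq:change}, the number $a=-\log\pi(U)$ satisfies $a\le2R+\log4\le r/24$. Also $Z\ge Z_\tau\ge Z\pi(U)$ by \eqref{eq:output}, and $\tau\le e^{3b+9r}Z$. Thus $Z_\tau/\tau\ge e^{-3b-10r}$, which proves (ii).

\textbf{Step 4. Comparison with the best mixture.}
Let $\rho_\star=\sum_{k=1}^Kw_kq_k$ with $q_k\in\G_R$, and put $O=\{\rho_\star>e^{r/2}\pi\}$. Then $\pi(O)\le e^{-r/2}$, and $O_{q_k}\subseteq O$ whenever $w_k\ge e^{-r/2}$. Averaging \eqref{eq:cover} gives
\[
\rho_\star(U^c)\le2\rho_\star(O)+10Ke^{-r/2}.
\]
Let $g$ equal $r/4$ on $O$, equal $a$ on $U\setminus O$, and equal $-r/16$ elsewhere. Then $\E_\pi e^g\le1+2e^{-r/16}$. Since $0\le a\le r/24$,
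\[
\E_{\rho_\star}g\ge a-\frac{5r}{48}\rho_\star(U^c)+\frac{10r}{48}\rho_\star(O)\ge a-2rKe^{-r/2}.
\]
By \eqref{eq:DV},
\[
a\le\KL{\rho_\star}{\pi}+2rKe^{-r/2}+2e^{-r/16}\le\KL{\rho_\star}{\pi}+\epsilon
\]
when $c_0$ is large. Taking the infimum gives $a\le\OPT(K,R)+\epsilon$. Finally, $\widehat\pi\le\pi/\pi(U)$. Hence $\KL{\widehat\pi}{\pi}\le a$ and $\TV(\widehat\pi,\pi)\le\pi(U^c)\le a$, which proves (i).
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
For Gaussians $q,q'$ and $u\in[0,1]$, the normalized geometric means form a path of Gaussians from $q$ to $q'$. They satisfy
\begin{equation}\label{eq:geometric}
\frac{q^{1-u}q'^{\,u}}{\int q^{1-u}q'^{\,u}}\le\frac{\max\{q,q'\}}{\int\min\{q,q'\}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\gamma=\N(0,I)$.

\textbf{Part (i).} Put $u=6e^{-R}$. For $a\in[0,1]$, let $q_a=\N(a,u^2)$ and $e^{-\Phi}=\max\{\gamma,q_a\}$, so that $Z\le2$. For large $R$, the set $\{q_a>\gamma\}$ contains $[a-u,a+u]$. It is contained in the interval $I_a$ with center $a$ and radius $2u\sqrt R$. The overlap $\omega=\int\min\{\gamma,q_a\}$ is at least $u/3$, and it tends to zero as $R\to\infty$, uniformly in $a$.

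By \eqref{eq:geometric}, $q_a$ is reachable at barrier $\log(2/\omega)\le R$. For $\rho_\star=(\gamma+q_a)/2$ we have $\rho_\star/\pi\le1+\min\{\gamma,q_a\}/\max\{\gamma,q_a\}$. Hence $\OPT(2,R)\le\omega$.

Since $\pi(I_a)\to1/2$, the output of a successful sampler lies in $I_a$ with probability at least $1/5$. Suppose that its expected number of evaluations is at most $n$. It then outputs a point of $I_a$ within $10n$ evaluations with probability at least $1/10$. Choose $a$ uniformly from $N\gtrsim e^R/\sqrt R$ values whose intervals are disjoint. Until an evaluation falls in $I_a$, all answers agree with $-\log\gamma$. Thus $(10n+1)/N\ge1/10$.

\textbf{Part (ii).} Let $z\sim\N(0,1)$. Choose $x,A>0$ so that $A\PP(z>2x)\le1/4$ and $Au\ge4(H+1)$, where $u=\PP(z>x)$. Take $d\ge20(H+1)/u^2$. Let $q_i$ be $\gamma$ with its $i$th variance changed to $1/4$, and let $\cP_0=\{q_1,\dots,q_d\}$.

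Suppose that the algorithm makes at most $n/10$ evaluations. For $1\le i\le d$ and $1\le j\le n$, consider
\[
\Phi=\tfrac12|\theta|^2+nA\mathbf 1_{B_{ij}},\qquad B_{ij}=\{\theta_i>x,\ \lfloor k\theta_i\rfloor\equiv j\bmod n\}.
\]
For every density $\rho$, approximation of its marginals by step functions shows that $n\rho(B_{ij})\to\rho(\theta_i>x)$ as $k\to\infty$. Also
\[
-\log2\le\KL{\rho}{\pi}-\KL{\rho}{\gamma}-nA\rho(B_{ij})\le0 .
\]
Since $\KL{q_i}{\gamma}<1/3$, we have $\KL{q_i}{\pi}\le1$ for large $k$. Thus $\OPT(1,1)\le1$.

Let $\rho$ be the random output of the algorithm on $|\theta|^2/2$, and choose $(i,j)$ uniformly. With probability at least $0.9$, no evaluation falls in $B_{ij}$, so the output on $\Phi$ is also $\rho$. If $\KL{\rho}{\gamma}>H+1$, then $\KL{\rho}{\pi}>H$.

Otherwise, the divergences of the marginals of $\rho$ from $\N(0,1)$ sum to at most $H+1$. By Pinsker's inequality, $\rho(\theta_i>x)\ge u/2$ for all but $d/10$ indices $i$. For large $k$, with probability at least $0.9$, we also have $n\rho(B_{ij})\ge\rho(\theta_i>x)-u/4$ for all $i,j$. These bounds give $\KL{\rho}{\pi}\ge Au/4-\log2>H$. The algorithm thus fails with probability at least $0.7$ on average over $(i,j)$, and hence for some pair.
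\end{proof}

\section{Proof for the Model Problems}\label{app:models}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
For Gaussians $p,q$, linear interpolation of the mean and covariance gives a path from $p$ to $q$. By convexity, $\KL{\cdot}{q}\le\KL{p}{q}$ along this path. If $q\le\beta\pi$, the divergence from $\pi$ along it is at most $\KL{p}{q}+\log\beta$.

In (a) and (b), it suffices to show that every $q_k$ is reachable at some barrier $R\ge\alpha+\log(1/w)$. Indeed, then $q_k\le e^R\pi$, and Theorem~\ref{thm:main}(iii) gives
\[
\TV(\widehat\pi,\pi)\le\pi(U^c)\le e^\alpha\rho_\star(U^c)\le\epsilon .
\]
Note also that $K\le1/w$.

\textbf{Part (a).} We have $q_k\le e^\alpha\pi/w$. Use linear interpolation from $\cP_0$ to the first component in each class, and use \eqref{eq:geometric} along the edges. This gives the barrier $R=1+2\alpha+\log(1/(w\omega))$.

\textbf{Part (b).} Let $p_0=\N(0,\kappa I)$ and $\pi_\beta\propto p_0^{1-\beta}\pi^\beta$. Put $\beta_0=0$, and use the annealing levels
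\[
\beta_1=\frac1{d\kappa^2},\qquad \beta_{j+1}=\min\{1,(1+1/d)\beta_j\}.
\]
There are $N_\alpha=\bigO(d\log(2d\kappa))$ of them. Let $q_{k,\beta}\propto p_0^{1-\beta}q_k^\beta$. Since $|m_k|^2\le\kappa$, the integrals $\int p_0^{1-\beta}q_k^\beta$ for different $k$ differ by a factor at most $e^{1/2}$. Moreover, $e^{-\alpha}wq_k^\beta\le\pi^\beta\le e^\alpha\sum_iq_i^\beta$. Therefore
\[
q_{k,\beta}\le e^{2\alpha+1/2}w^{-2}\pi_\beta .
\]

The precision of $q_{k,\beta_j}$ is $P_j=\kappa^{-1}I+\beta_j(C_\star^{-1}-\kappa^{-1}I)$, and $P_{j-1}\preceq P_j\preceq(1+1/d)P_{j-1}$. Its mean is $m_k-(1-\beta_j)\kappa^{-1}P_j^{-1}m_k$, which is within distance $1$ of $m_k$ in the $P_j$-norm. It follows that
\[
\KL{q_{k,\beta_{j-1}}}{q_{k,\beta_j}}\le\tfrac12+\tfrac12(1+\sqrt2)^2\le4 .
\]
Linear interpolation at each level gives the barrier $R=5+2\alpha+2\log(1/w)$.

\textbf{Part (c).} For $u^2\le1/d$, put $q_{a,u}=\N(a,u^2)\otimes\N(0,e^aI)$. The conditional divergence of its last $d-1$ coordinates from those of $\pi$, given $\theta_1$, has mean
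\[
\frac{d-1}2\bigl(e^{u^2/2}-1\bigr)\le\frac{du^2}2 .
\]
Hence $\KL{q_{a,u}}{\pi}\le\log(3/u)+a^2/18+1$. Let $u^2=\epsilon/d$ and $A=10\sqrt{\log(2/\epsilon)}$. First decrease the variance of $\theta_1$ from $1/d$ to $u^2$, and then vary $a$. This shows that all $q_{a,u}$ with $|a|\le A$ are reachable at a barrier $R\lesssim\log(d/\epsilon)$.

Mix these Gaussians over $a\in\epsilon u\mathbb Z\cap[-A,A]$, with weights proportional to $\epsilon u\,\N(a;0,9-u^2)$. This uses $K\lesssim\sqrt d\,\epsilon^{-2}$ components. A Riemann sum of a nonnegative unimodal function differs from its integral by at most the mesh size times its maximum. The unnormalized weights therefore sum to at least $1-\epsilon/2$, and
\[
\sum_a\epsilon u\,\N(a;0,9-u^2)\,\N(\theta_1;a,u^2)\le(1+\epsilon)\N(\theta_1;0,9).
\]
The first marginal of the mixture thus has divergence at most $2\epsilon$ from $\N(0,9)$. By the chain rule and convexity, $\OPT(K,R)\le3\epsilon$. Apply Theorem~\ref{thm:main}(i), with $\epsilon/4$ in place of $\epsilon$ throughout.
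\end{proof}

\end{document}
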